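# Exact Monotonicity Has Superpolynomial Cost on Uniform Inputs, Assuming Subexponential Hardness of Noisy Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity can be imposed on a model approximately, by a penalty, or exactly, by a guarantee. We show that the difference can be decisive even when the inputs are independent and uniform. Assume that learning parity with noise in dimension $n$ requires circuits of size $2^{n^\alpha}$ for some $\alpha>1/2$. We construct a monotonic function of $D$ bits which a network of $D$ gates computes on all but a negligible fraction of inputs. Yet no exactly monotonic predictor of polynomial size, whatever its architecture, reaches accuracy above $1/2+D^{-1/2+\epsilon}$ on it. Here $\epsilon>0$ is any constant fixed in advance, and the exponent $1/2$ is optimal. We also prove, with no assumption, that making a nearly monotonic black box exactly monotonic takes $2^{\Omega(\sqrt D)}$ queries per prediction, even if a small constant fraction of its values may be changed.

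## 1 Introduction

Monotonic networks (Sill, 1997) were proposed as an alternative to monotonicity hints (Sill and Abu-Mostafa, 1996). A hint penalizes violations on sampled pairs of inputs, so it yields a model which is monotonic on most pairs. A monotonic network is monotonic on all of them, and Sill proved that such networks are still universal approximators. Many other ways of obtaining the guarantee have followed, including verification after training (Liu et al., 2020) and Lipschitz constraints (Kitouni et al., 2023). This line of work raises a basic question. If the target is monotonic and a small unconstrained network predicts it well, does some small, exactly monotonic model also predict it well?

Exponential lower bounds are known for networks with nonnegative weights (Mikulincer and Reichman, 2022; Hertrich and Loho, 2024). They concern worst-case error and particular architectures, so they leave open that a better architecture would avoid the loss. The uniform distribution looks especially favorable. Under it, a Boolean function with few violations on neighboring pairs is close to an exactly monotonic function (Goldreich et al., 2000).

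We show that the answer is no, even for the uniform distribution, provided that learning parity with noise requires size $2^{n^\alpha}$ for some $\alpha>1/2$. A single monotonic target is predicted almost perfectly by a network of linear size, and barely better than chance by every monotonic predictor of polynomial size. The predictor may use negative weights and arbitrary internal computation. It may be found by an unlimited search, and its monotonicity need not be provable. The advantage which remains to it is about what a constant, a single input or a majority vote achieves on every monotonic target (O'Donnell and Wimmer, 2013).

The closest result in spirit is that of Degwekar et al. (2019). They show, under cryptographic assumptions and on specially constructed distributions, that robust classification can be intractable when classification is easy. Dachman-Soled et al. (2009) show that monotonic targets can be hard to *learn* from uniform examples. Their targets have small monotonic representations, whereas ours has no small monotonic approximation at all.

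One may also try to repair a trained model by querying it at prediction time (Saks and Seshadhri, 2010). Awasthi et al. (2015) proved exponential lower bounds for real-valued functions when a monotonic model must be nearly preserved at every point. If a small constant fraction of the values of a Boolean model may change, $2^{\tilde O(\sqrt D)}$ queries suffice (Lange et al., 2022). We prove unconditionally that this is optimal up to logarithmic factors in the exponent, even for adaptive queries.

Section 2 states the assumption and describes the network. Section 3 proves the lower bound for all monotonic predictors. Black-box repair is treated in Section 4, and Section 5 discusses limitations and open problems.

## 2 Assumption and Architecture

Inputs are bits, outputs are $\pm1$, and logarithms are to base 2. We write $|\mathbf x|$ for the number of ones in $\mathbf x$, and $\mathbf x\le\mathbf y$ if $\mathbf y$ dominates $\mathbf x$ in every coordinate. A function $f$ is *monotonic* if $\mathbf x\le\mathbf y$ implies $f(\mathbf x)\le f(\mathbf y)$. The *distance* between two functions is the fraction of inputs on which they differ.

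The *size* of a function is the least number of gates in a Boolean circuit computing it, with fan-in two and with negations allowed. Any finite-precision model with polynomial storage and evaluation time has polynomial size. Conversely, a circuit is a feedforward threshold network with one unit per gate.

A *noisy parity example* for a secret $s\in\mathbb F_2^n$ is a pair $(a,\zeta)$, where $a\in\mathbb F_2^n$ is uniform and $\zeta=\pm1$ has conditional mean $\gamma(-1)^{a\cdot s}$. In a *blank example*, $\zeta$ is instead an independent fair sign.

**Assumption (LPN).** There are constants $0<\gamma<1$ and $1/2<\alpha<1$ such that, for all large $n$, no circuit of size $2^{n^\alpha}$ distinguishes, with advantage $1/3$, independent examples for one uniformly random secret from blank examples.

For comparison, the algorithm of Blum et al. (2003) takes time $2^{O(n/\log n)}$. Assumptions of similar strength are used in cryptography, for instance by Christ and Gunn (2024).

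Our network consists of many copies of a block $h$ on disjoint inputs, followed by a monotonic combiner $g$. Let $k=2r+1$ be a large odd integer, and set

$$t=\lceil10\log k\rceil,\qquad p=2^{-t},\qquad \ell=tk,\qquad n=(r+1)\ell,$$

$$J=2^{8\ell},\qquad \beta=J^{-1/2},\qquad \Lambda=\lfloor\sqrt J/(2k)\rfloor .$$

Let $\mathbb F$ be the field with $2^\ell$ elements, identified with $\mathbb F_2^\ell$, and let $I=\{1,\dots,k\}\times\mathbb F$.

A *mask* $(M,b)$ consists of matrices $M_i\in\mathbb F_2^{t\times\ell}$ and vectors $b_i\in\mathbb F_2^t$ for $1\le i\le k$. It selects the set

$$B=\{(i,e)\in I: M_ie=b_i\}.$$

A uniformly random mask selects any given element of $I$ with probability $p$.

The block has three kinds of input:

- a vector $\mathbf z\in\{0,1\}^I$;
- a string $\rho$ listing $J$ masks, $J$ signs $\varepsilon_j$ and one spare bit, so that its length $R=J(kt(\ell+1)+1)+1$ is odd;
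- two integers $u,v\in\{0,\dots,W-1\}$ written in binary, where $W$ is the least power of two with $W\ge4(R+J+\Lambda|I|)$.

Let $B_j$ be the set selected by the $j$th mask, and define

$$\psi_j=\varepsilon_j(-1)^{\sum_{\iota\in B_j}z_\iota},\qquad Q=\sum_{j=1}^J\psi_j,\qquad G=Q+\Lambda\Big(|\mathbf z|-\frac{|I|}2\Big),$$

$$F=G+v-\frac{W-1}2,\qquad L=|\rho|+u-\frac{R+W-1}2 .$$

Both $G$ and $L$ are integers, and $F$ is never zero. The output of the block is

$$h=\begin{cases}\operatorname{sign}L&\text{if }L\ne0,\\ \operatorname{sign}F&\text{if }L=0.\end{cases}$$

For each $\rho$, exactly one value $u=u(\rho)$ gives $L=0$. The role of $L$ is to let the block depend arbitrarily on $\rho$ while remaining monotonic in it, as in the slice functions of Berkowitz (1982). The block has $N=2^{O(\ell)}$ inputs and size $2^{O(\ell)}$.

The combiner is the one used for hardness amplification by O'Donnell (2004). Let $w=C\ell$, where $C$ is a large integer constant to be chosen later. Then $g$ is an OR of $\lceil2^w\ln2\rceil$ ANDs, each with $w$ inputs. Each of those inputs is the output of its own complete tree of three-input majorities, of a depth $d$ fixed in Lemma 3.6. If $g$ has $n_g$ inputs in all, the network is

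$$H(\mathbf x^{(1)},\dots,\mathbf x^{(n_g)})=g\big(h(\mathbf x^{(1)}),\dots,h(\mathbf x^{(n_g)})\big).$$

The idea is as follows. Raising one bit of $\mathbf z$ typically changes $Q$ by about $\sqrt{pJ}$, far less than the gain $\Lambda$, so violations are rare. However, we can plant $k$ bits which, raised together, lower $Q$ by about $2\sqrt J$ and outweigh the gain $k\Lambda$. This is an ordinary fluctuation for $Q$, and we arrange that neither endpoint reveals the planting to a small circuit. A small accurate predictor must then follow $h$ at both endpoints, which monotonicity forbids.

## 3 Limits on Approximation Capability

**Theorem 3.1** Assume LPN. Let $\epsilon>0$ and $0<c<2\alpha-1$. For all sufficiently large $D$ there is a monotonic function $m:\{0,1\}^D\to\{\pm1\}$ with the following properties under the uniform distribution.

1. A network $H$ of size at most $D$ satisfies $\Pr[H\ne m]\le2^{-(\log D)^3}$.
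2. Every monotonic $U:\{0,1\}^D\to\{\pm1\}$ of size at most $2^{(\log D)^{1+c}}$ satisfies
$$\Pr[U=m]\le\tfrac12+D^{-1/2+\epsilon}.$$

Throughout, $k$ is sufficiently large. Put $S=2^{n^\alpha/5}$. Since $\ell=\Theta(k\log k)$ and $n\ge k^2$, every quantity of the form $2^{O(\ell)}$ is $S^{o(1)}$.

We use one tail bound twice. Let $\xi_1,\dots,\xi_J\in\{0,\pm1\}$ be independent and identically distributed, with $\Pr[\xi_j\ne0]\le q$ and $qJ\ge1$. For either choice of sign,

$$\Pr\Big[\pm\sum_j(\xi_j-\mathbb E\xi_j)\ge\theta\Big]\le\exp\big(1-\theta/\sqrt{qJ}\big).\tag{1}$$

This follows from $e^x\le1+x+x^2$ for $|x|\le1$ and the exponential Markov inequality with parameter $1/\sqrt{qJ}$.

**Lemma 3.2** The block $h$ has mean zero. Its distance from some monotonic function $h^*$ is at most $Ne^{1-k^4/8}$.

**Proof:**

The distribution of $L$ is symmetric about zero. Given $L=0$, the variables $\rho,v,\mathbf z$ are still uniform and independent. The signs $\varepsilon_j$ make $Q$ symmetric and independent of $\mathbf z$, so $F$ is symmetric as well. Hence $\mathbb Eh=0$.

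Raising a bit of $\rho$ or $u$ increases the integer $L$. Raising a bit of $v$ increases $F$ and fixes $L$. Neither can lower $h$.

Raising $z_\iota$ changes $F$ by $\Lambda-2\sum_j\xi_j$, where $\xi_j=\psi_j\mathbf 1[\iota\in B_j]$. On a random edge of the cube in this direction, the $\xi_j$ are independent, symmetric, and nonzero with probability $p$. We have $\Lambda/2\ge\sqrt J/(8k)$ and $\sqrt p\le k^{-5}$. By (1), the change is negative with probability at most $e^{1-k^4/8}$.

Goldreich et al. (2000) proved that a Boolean function of $N$ bits which violates monotonicity on a fraction $\theta$ of the edges is within distance $N\theta$ of a monotonic function. The lemma follows. ∎

The planting uses a weight function with no low-order correlations. Hiding a signal by matching moments is a familiar device in statistical lower bounds (e.g., Diakonikolas et al., 2017). Here it has to work at two points at once.

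For $\omega=(\omega_1,\dots,\omega_k)\in(\mathbb F_2^t)^k$, let $Z(\omega)$ count the indices $i$ with $\omega_i=0$. For $\lambda$ in the same space, let $\chi_\lambda(\omega)=(-1)^{\sum_i\lambda_i\cdot\omega_i}$. The *order* of $\lambda$ is the number of nonzero $\lambda_i$.

**Lemma 3.3** There is a function $\Phi(\omega)$ which vanishes whenever $Z(\omega)$ is even and satisfies

$$\Phi=1+\sum_{\operatorname{order}(\lambda)>r}\hat\Phi(\lambda)\chi_\lambda,\qquad |\Phi|\le2^{2\ell},\qquad\sum_\lambda|\hat\Phi(\lambda)|\le2^{3\ell}.$$

**Proof:**

Let $\omega$ be uniform, so that $Z$ is binomial with parameters $k$ and $p$. Let $P_1,P_3,\dots,P_k$ be the Lagrange basis polynomials, of degree $r$, for the nodes $1,3,\dots,k$. When $Z(\omega)=j$ is odd, put

$$\Phi(\omega)=\mathbb E[P_j(Z)]/\Pr[Z=j].$$

Otherwise put $\Phi(\omega)=0$. By interpolation, every polynomial $P$ of degree at most $r$ satisfies

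$$\mathbb E[\Phi\,P(Z)]=\sum_{j\text{ odd}}P(j)\,\mathbb E[P_j(Z)]=\mathbb E[P(Z)].\tag{2}$$

Suppose $\lambda$ has order at most $r$. Condition on the indicators $\mathbf 1[\omega_i=0]$. The mean of $\chi_\lambda$ is then a product of at most $r$ factors, each affine in one indicator. Given only $Z$, a product of $j$ distinct indicators has mean $\binom Zj/\binom kj$. So $\mathbb E[\chi_\lambda\mid Z]$ is a polynomial in $Z$ of degree at most $r$. By (2), $\hat\Phi(\lambda)=\mathbb E\chi_\lambda$, which is 1 for $\lambda=0$ and 0 otherwise.

Finally, $|P_j(Z)|\le k^k\le2^\ell$ and $\Pr[Z=j]\ge p^k=2^{-\ell}$. There are $2^\ell$ characters, which gives both bounds. ∎

Regard a secret $s\in\mathbb F_2^n$ as a polynomial of degree at most $r$ over $\mathbb F$. Let $s_1,\dots,s_k$ be its values at $k$ fixed distinct points. These values are linear in $s$, and any $r+1$ of them determine $s$. The planted set is

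$$\Delta(s)=\{(i,s_i):1\le i\le k\}\subset I .$$

Given a mask, put $\omega_i=M_is_i+b_i$. Then $Z(\omega)=|B\cap\Delta(s)|$.

Let $\sigma=\pm1$. An *$(s,\sigma)$-sample* is a uniform mask together with a sign $\psi$ of conditional mean $\sigma\beta\Phi(\omega)$. A *plain $\sigma$-sample* is a uniform mask together with an independent sign of mean $\sigma\beta$.

**Lemma 3.4** Assume LPN. Fix $\sigma$ and a circuit $A$ of size at most $S$. For all but a fraction $1/S$ of the secrets $s$, the acceptance probabilities of $A$ on $J$ independent $(s,\sigma)$-samples and on $J$ independent plain $\sigma$-samples differ by at most $1/S$.

**Proof:**

We first convert an example $(a,\zeta)$ into a sample without knowing $s$. Choose one of the following branches at random.

- With probability $\beta$, output a uniform mask and $\psi=\sigma$.
- For each $\lambda$ of order greater than $r$, with probability $\beta|\hat\Phi(\lambda)|/\gamma$, choose a mask uniformly subject to the identity of linear forms
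$$\sum_i\lambda_i\cdot M_is'_i=a\cdot s'\quad\text{for all }s'\in\mathbb F_2^n.$$
Output it with $\psi=\sigma\,\operatorname{sign}(\hat\Phi(\lambda))\,\zeta\,(-1)^{\sum_i\lambda_i\cdot b_i}$.
- With the remaining probability, output a uniform mask and a fair sign.

The first two kinds of branch have total probability at most $2^{-\ell}/\gamma\le1$.

In branch $\lambda$, the map from $M$ to the displayed linear form is linear. It is onto, because more than $r$ of the $\lambda_i$ are nonzero and the corresponding values $s_i'$ determine $s'$. Since $a$ is uniform, the mask is uniform in every branch, and so it is independent of the branch.

For a noisy parity example with secret $s$, the conditional mean of $\psi$ in branch $\lambda$ is $\sigma\gamma\operatorname{sign}(\hat\Phi(\lambda))\chi_\lambda(\omega)$. Averaging over branches gives $\sigma\beta\Phi(\omega)$, so the output is an $(s,\sigma)$-sample. For a blank example only the first branch contributes to the mean, and the output is a plain $\sigma$-sample.

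The conversion has size $2^{O(\ell)}$. Rounding its probabilities to $n^2$ bits changes the law of $J$ samples by $o(1/S)$.

Now suppose that more than a fraction $1/S$ of the secrets are exceptional. Multiplying $\zeta$ by $(-1)^{a\cdot s'}$ shifts the secret by $s'$ and leaves blank examples blank. Choose $\lceil nS\rceil$ independent uniform shifts. For each shift, estimate the acceptance probability of $A$ from $\lceil nS^2\rceil$ runs on freshly converted examples. Accept if some estimate differs by more than $1/(2S)$ from the acceptance probability on plain samples, which is built into the circuit.

By Hoeffding's inequality, all estimates have error at most $1/(4S)$, except with probability $O(nSe^{-n/8})=o(1)$. If there is a secret, some shift makes it exceptional, except with probability at most $e^{-n}$. The procedure therefore has advantage $1-o(1)$. Its size is at most $n^{O(1)}S^4\le S^5=2^{n^\alpha}$. Fixing its random choices by averaging contradicts LPN. ∎

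Define

$$K=2^{k+1}We^\ell,\qquad\delta=\frac1{2KW}=2^{-O(\ell)},\qquad\eta=\frac{2^{k+2}}S .$$

**Lemma 3.5** Assume LPN. There is a random pair of block inputs $\mathbf x\le\mathbf y$ such that:

(a) $h(\mathbf x)\ge h(\mathbf y)$ always, with strict inequality with probability at least $\delta$;

(b) no circuit of size $S/2$ distinguishes a member of the pair, chosen by a fair coin, from a uniform input with advantage greater than $\eta$.

**Proof:**

*The planted pair.* Choose $s$ uniformly. Choose $\mathbf z$ uniformly among the vectors which vanish on $\Delta(s)$, and obtain $\mathbf z'$ by raising those $k$ bits. Independently of $\mathbf z$, draw $J$ independent $(s,+1)$-samples. Write their masks into $\rho$, and choose each $\varepsilon_j$ so that $\psi_j$ at $\mathbf z$ equals the sampled sign. Choose $v$ and the spare bit uniformly, and put

$$\mathbf x=(\mathbf z,\rho,u(\rho),v),\qquad\mathbf y=(\mathbf z',\rho,u(\rho),v).$$

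Passing from $\mathbf x$ to $\mathbf y$ reverses $\psi_j$ exactly when $|B_j\cap\Delta(s)|$ is odd. Since $\Phi$ vanishes in the even case, the masks and signs at $\mathbf y$ form independent $(s,-1)$-samples. Thus $\mathbf y$ is generated by the same recipe as $\mathbf x$, with ones on $\Delta(s)$ and with $\sigma=-1$.

*The output falls.* We have $Q(\mathbf x)-Q(\mathbf y)=2\sum_j\xi_j$, where

$$\xi_j=\psi_j(\mathbf x)\,\mathbf 1\big[\,|B_j\cap\Delta(s)|\text{ is odd}\,\big].$$

Given $s$, these variables are independent, have mean $\beta\,\mathbb E\Phi=\beta$, and are nonzero with probability at most $kp$. Since $\beta J=\sqrt J$, inequality (1) gives $Q(\mathbf x)-Q(\mathbf y)\ge\sqrt J$, except with probability at most $e^{1-k^4/2}$.

Outside this exceptional event,

$$G(\mathbf x)-G(\mathbf y)\ge\sqrt J-k\Lambda\ge1.$$

Hence $h(\mathbf x)\ge h(\mathbf y)$ for every $v$. The inequality is strict when $v=W/2-G(\mathbf x)$. This value is in range and is chosen with probability $1/W$.

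*Each endpoint resembles a dense distribution.* Let $\nu_+$ and $\nu_-$ be the distributions obtained from the recipes for $\mathbf x$ and $\mathbf y$ by substituting plain samples.

Take a test of size $S/2$, and fix $\mathbf z$, $v$ and the spare bit. The test becomes a circuit of size at most $S$ acting on the samples. By Lemma 3.4, at most a fraction $1/S$ of the secrets are exceptional for it. In either recipe, the joint law of the secret and the $\mathbf z$-part has density at most $2^k$ with respect to the uniform law. So the secret is exceptional with probability at most $2^k/S$. The test therefore distinguishes $\mathbf x$ from $\nu_+$, or $\mathbf y$ from $\nu_-$, with advantage at most $(2^k+1)/S$.

With respect to uniform block inputs, the density of $\nu_\sigma$ is at most

$$2^kW\prod_j(1+\sigma\beta\psi_j)\le2^kWe^{\sigma\beta Q}.$$

Under $\nu_\sigma$, the variable $\sigma\beta Q$ has mean 1. By Hoeffding's inequality, it exceeds $\ell$ with probability at most $e^{-(\ell-1)^2/2}\le2^{-n}$. Let $\nu'_\sigma$ be $\nu_\sigma$ conditioned on $\sigma\beta Q\le\ell$. Its density is at most $K$. Consequently there is a probability distribution $\nu_0$ with

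$$\text{uniform}=\frac1K\cdot\frac{\nu'_++\nu'_-}2+\Big(1-\frac1K\Big)\nu_0 .\tag{3}$$

*The final pair.* With probability $1-1/K$, draw $\mathbf x$ from $\nu_0$ and set $\mathbf y=\mathbf x$. With probability $1/K$, use the planted pair, replacing $\mathbf y$ by $\mathbf x$ if $Q(\mathbf x)-Q(\mathbf y)<\sqrt J$. Property (a) follows. Comparison with (3) bounds the advantage in (b) by

$$(2^k+1)/S+2^{-n}+e^{1-k^4/2}\le\eta.\qquad∎$$

It remains to enlarge the small probability $\delta$. For $0\le\tau\le1$, let $\operatorname{Stab}_\tau(g)$ be the expected product of the values of $g$ on two uniform sign vectors whose coordinate pairs are independent, each with correlation $\tau$. The next lemma is a standard calculation from O'Donnell's method, included for completeness.

**Lemma 3.6** For a depth $d=O(\ell+\log w)$, with an absolute implied constant, we have $\operatorname{Stab}_\tau(g)=O(2^{-w})$ for all $0\le\tau\le1-\delta$.

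**Proof:**

A three-input majority keeps signs unbiased and maps the correlation $\tau$ to $\mu(\tau)=(3\tau+\tau^3)/4$. For $\tau\ge1/2$ we have $1-\mu(\tau)\ge\frac98(1-\tau)$. For $\tau\le1/2$ we have $\mu(\tau)\le\frac{13}{16}\tau$. After $O(\log(1/\delta)+\log w)$ levels, the correlation is therefore some $\tau'\le1/w$.

Let $T=\lceil2^w\ln2\rceil$. The probability that $g=-1$ is

$$P_0=(1-2^{-w})^T=\tfrac12+O(2^{-w}).$$

Since $(1+\tau')^w\le e$, the probability that $g=-1$ on both vectors is

$$P_{00}=\big(1-2\cdot2^{-w}+(1+\tau')^w4^{-w}\big)^T=P_0^2\big(1+O(2^{-w})\big).$$

Hence $\operatorname{Stab}_\tau(g)=1-4P_0+4P_{00}=O(2^{-w})$. ∎

**Proof of Theorem 3.1:**

There is an absolute constant $C_0$ such that, for each fixed $C$ and all large $k$, the network $H$ has at most $2^{(C+C_0)\ell}$ inputs and at most that many gates. Choose $C$ so that $C/(C+C_0)>1-\epsilon$. Given $D$, take the largest odd $k$ with $(C+C_0)\ell\le\log D$, and add unused inputs to bring their number to $D$. Then $\log D=(C+C_0+o(1))\ell$, so

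$$2^{-w/2}\le D^{-1/2+\epsilon/2},\qquad 2^{(\log D)^{1+c}}=S^{o(1)}.\tag{4}$$

The second relation uses $1+c<2\alpha$.

Define $m$ by replacing each block $h$ in $H$ with $h^*$. This function is monotonic. By Lemma 3.2,

$$\Pr[H\ne m]\le De^{1-k^4/8}\le2^{-(\log D)^3},$$

which proves the first claim.

Let $U$ be as in the second claim. We may fix the unused inputs to the values most favorable to $U$. Draw an independent pair from Lemma 3.5 for each block. Draw independent fair bits $\kappa_1,\dots,\kappa_{n_g}$. Give block $i$ the lower member of its pair if $\kappa_i=0$, and the upper member if $\kappa_i=1$. Write $\Pr'$ and $\mathbb E'$ for this distribution of inputs.

By (4), the test "$U=H$" has size at most $S/2$. Replace the blocks by uniform ones, one at a time. At each step, condition on the other blocks and apply Lemma 3.5(b). This gives

$$\Pr[U=H]\le\Pr{}'[U=H]+n_g\eta .\tag{5}$$

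Now condition on all the pairs. As a function of $\kappa$, the predictor $U$ is nondecreasing, because it is monotonic. The network $H$ is nonincreasing, by Lemma 3.5(a) and the monotonicity of $g$. Harris's inequality (Harris, 1960) says that a nondecreasing and a nonincreasing function of independent bits have covariance at most zero. Therefore

$$\mathbb E_\kappa[UH]\le\mathbb E_\kappa[U]\,\mathbb E_\kappa[H]\le\big|\mathbb E_\kappa[H]\big| .\tag{6}$$

Each pair makes the output of its block either fixed at $+1$, fixed at $-1$, or a fair sign. The last case has some probability $\delta'\ge\delta$. Apply Lemma 3.5(b) to the test $h$, which has mean zero. It shows that the law of the three cases is within total variation distance $\eta$ of

$$\Big(\frac{1-\delta'}2,\ \frac{1-\delta'}2,\ \delta'\Big).$$

Under this symmetric law, two independent choices of $\kappa$ give uniform inputs to $g$ with correlation $1-\delta'$. The mean of $(\mathbb E_\kappa H)^2$ is then $\operatorname{Stab}_{1-\delta'}(g)$. By (6), the Cauchy–Schwarz inequality and Lemma 3.6,

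$$\mathbb E'[UH]\le O(2^{-w/2})+n_g\eta .$$

Since $\Pr'[U=H]=\frac12+\frac12\mathbb E'[UH]$, inequality (5) yields

$$\Pr[U=m]\le\tfrac12+O(2^{-w/2})+2n_g\eta+2^{-(\log D)^3}.$$

The last two terms are smaller than every inverse power of $D$. The second claim follows from (4). ∎

The exponent $1/2$ cannot be increased. Every monotonic Boolean function agrees with a constant, a single input or the majority function on a fraction $1/2+\Omega(\log D/\sqrt D)$ of the cube (O'Donnell and Wimmer, 2013).

The theorem also covers regression on the unit cube, the setting of monotonic networks. Let the inputs be uniform on a dyadic grid in $[0,1)^D$, and let the target be $m$ applied to their leading bits. Take a monotonic real-valued predictor of polynomial size. Clipping it to $[-1,1]$ does not increase its squared error. Fixing the remaining input bits and thresholding the output gives a predictor to which the theorem applies. Averaging over those bits and over a uniform threshold in $[-1,1]$ shows that the correlation with the target is at most $2D^{-1/2+\epsilon}$. Under LPN, the mean squared error is therefore at least $1-4D^{-1/2+\epsilon}$. The constant zero has error 1, and the unconstrained network has negligible error.

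## 4 Results for Black-Box Repair

A *repair procedure* $A$ has a random seed and can query a function $f:\{0,1\}^D\to\{\pm1\}$. For each seed it defines a function $A^f$, making at most $q$ adaptive queries to evaluate it at one input. Its other computation is unrestricted. The next result needs no assumption. Its proof combines the random formulas of Talagrand (1996) with a hidden pair of comparable points, a device used for distribution-free testing by Halevy and Kushilevitz (2005).

**Theorem 4.1** There are constants $\epsilon_0,c_0>0$ such that the following holds for all large $D$. Suppose that, for every $f$ within distance $2^{-\lfloor\sqrt D\rfloor}$ of a monotonic function, $A^f$ is monotonic and within distance $\epsilon_0$ of $f$ with probability at least $1-\epsilon_0$. Then $q\ge2^{c_0\sqrt D}$.

**Proof:**

Identify inputs with subsets of $\{1,\dots,D\}$, and in this proof let $w=\lfloor\sqrt D\rfloor$. Choose $\mathbf x$ uniformly subject to $D/2-w\le|\mathbf x|\le D/2$. Choose a uniform $w$-set $\Delta$ disjoint from $\mathbf x$, and put $\mathbf y=\mathbf x\cup\Delta$. Each layer within $w$ of the middle has $\Theta(2^D/\sqrt D)$ points. So both $\mathbf x$ and $\mathbf y$ have density $O(1)$ with respect to the uniform distribution.

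For a family $\mathcal T$ of $w$-sets, let $f_{\mathcal T}(\mathbf z)=1$ if $\mathbf z$ contains a member of $\mathcal T$ or $|\mathbf z|>0.55D$. Let $f_{\mathcal T}(\mathbf z)=-1$ otherwise. This function is monotonic. In the *reference experiment*, $\mathcal T$ is independent of $(\mathbf x,\mathbf y)$ and includes each $w$-set independently with probability $1/\binom{\lfloor D/2\rfloor}w$.

Both $\binom{|\mathbf x|}w$ and $\binom{|\mathbf y|}w$ are within constant factors of $\binom{\lfloor D/2\rfloor}w$. For every $(\mathbf x,\mathbf y)$, the following events therefore have probability $\Omega(1)$:

- $E_0$: no member of $\mathcal T$ lies inside $\mathbf y$;
- $E_1$: exactly one member lies inside $\mathbf y$, and it lies inside $\mathbf x$.

Draw $\mathcal T_0$ conditioned on $E_0$. Independently choose a uniform $w$-subset $T$ of $\mathbf x$, and let $\mathcal T_1=\mathcal T_0\cup\{T\}$. Then $\mathcal T_1$ has the law conditioned on $E_1$. For $i=0,1$, any event concerning $(\mathbf x,\mathbf y,\mathcal T_i)$ and the seed thus has probability at most a constant times its probability in the reference experiment.

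Write $f_i=f_{\mathcal T_i}$, so that $f_0(\mathbf y)=-1$ and $f_1(\mathbf x)=1$. On a monotonic function and a uniform input, $A$ errs with probability at most $2\epsilon_0$. Hence, except with probability $O(\epsilon_0)$,

$$A^{f_0}(\mathbf y)=-1\quad\text{and}\quad A^{f_1}(\mathbf x)=1.\tag{7}$$

We now join the two functions. Let

$$V=\{\mathbf z:\ |\mathbf z|\le0.55D,\ \ |\mathbf z\cap\mathbf y|\ge0.9|\mathbf y|,\ \ |\mathbf z\cap\Delta|\ge0.8w\}.$$

Let $f$ equal $f_0$ on $V$ and $f_1$ elsewhere. It differs from $f_0$ only on supersets of $T$, so its distance from $f_0$ is at most $2^{-w}$.

Consider a query $\mathbf z$ made by $A^{f_0}(\mathbf y)$. Given $\mathbf y$, $\mathcal T_0$ and the seed, each of $T$ and $\Delta$ is a uniform $w$-subset of $\mathbf y$. To have $f(\mathbf z)\ne f_0(\mathbf z)$, we need $|\mathbf z|\le0.55D$, $T\subseteq\mathbf z$ and $\mathbf z\notin V$. If $|\mathbf z\cap\mathbf y|<0.9|\mathbf y|$, then $T\subseteq\mathbf z$ has probability at most $0.9^w$. Otherwise we need $|\mathbf z\cap\Delta|<0.8w$. This has probability at most $e^{-0.02w}$, by Hoeffding's inequality for sampling without replacement.

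Next consider a query $\mathbf z$ made by $A^{f_1}(\mathbf x)$. To have $f(\mathbf z)\ne f_1(\mathbf z)$, we need $\mathbf z\in V$. This forces $|\mathbf z\cap\mathbf x|\ge0.45D-w$, and hence

$$|\mathbf z\setminus\mathbf x|\le0.1D+w\le(D-|\mathbf x|)/4 .$$

In the reference experiment, $\Delta$ is uniform outside $\mathbf x$ given $\mathbf x$, $\mathcal T$ and the seed. A query obeying the last bound therefore meets $\Delta$ in at least $0.8w$ points with probability $e^{-\Omega(w)}$. The same bound holds for $\mathcal T_1$, up to a constant factor.

Summing over the queries, both runs in (7) are unchanged when their oracles are replaced by $f$, except with probability $O(qe^{-\Omega(w)})$. Since $\mathbf x\le\mathbf y$, the function $A^f$ fails to be monotonic with probability at least $1-O(\epsilon_0)-O(qe^{-\Omega(w)})$. But $f$ is independent of the seed, so by hypothesis this probability is at most $\epsilon_0$. For small enough $\epsilon_0$, we conclude that $q\ge e^{\Omega(w)}$. ∎

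## 5 Conclusion

We showed that, under the LPN assumption of Section 2, approximate and exact monotonicity differ superpolynomially in cost on uniform inputs. The network $H$ is almost always correct and violates monotonicity on a negligible fraction of neighboring pairs. Any polynomial-size model with no violations does little better than guessing. For methods which treat a trained model as a black box, we proved an unconditional cost of $2^{\Omega(\sqrt D)}$ queries per prediction.

Two features of Theorem 3.1 are to be expected. The network cannot compute $m$ everywhere, since it would then be a small monotonic predictor itself. Also, an unconditional proof would give a major circuit lower bound. Sorting the values of $H$ along each coordinate in turn produces a nearby monotonic function (Goldreich et al., 2000), and this can be evaluated in polynomial space. The conclusion of the theorem thus implies that PSPACE has no polynomial-size circuits.

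Several questions remain. The lower bound of Theorem 3.1 is quasi-polynomial, and we do not know whether the $2^{\Omega(\sqrt D)}$ of Theorem 4.1 also holds for predictors which may inspect the network. It would be useful to replace LPN by a generic assumption, such as the existence of one-way functions. Finally, our target is artificial. Identifying broad classes of networks which can be made exactly monotonic at polynomial cost would show when the guarantee is affordable in practice.

## References

[1] J. Sill (1997). Monotonic Networks. *Advances in Neural Information Processing Systems 10*.

[2] J. Sill and Y. Abu-Mostafa (1996). Monotonicity Hints. *Advances in Neural Information Processing Systems 9*.

[3] X. Liu, X. Han, N. Zhang and Q. Liu (2020). Certified Monotonic Neural Networks. *Advances in Neural Information Processing Systems 33*.

[4] O. Kitouni, N. Nolte and M. Williams (2023). Expressive Monotonic Neural Networks. arXiv:2307.07512.

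[5] D. Mikulincer and D. Reichman (2022). Size and Depth of Monotone Neural Networks: Interpolation and Approximation. arXiv:2207.05275.

[6] C. Hertrich and G. Loho (2024). Neural Networks and (Virtual) Extended Formulations. arXiv:2411.03006.

[7] O. Goldreich, S. Goldwasser, E. Lehman, D. Ron and A. Samorodnitsky (2000). Testing Monotonicity. *Combinatorica 20*.

[8] R. O'Donnell and K. Wimmer (2013). KKL, Kruskal–Katona, and Monotone Nets. *SIAM Journal on Computing 42*.

[9] A. Degwekar, P. Nakkiran and V. Vaikuntanathan (2019). Computational Limitations in Robust Classification and Win-Win Results. *COLT*.

[10] D. Dachman-Soled, H. Lee, T. Malkin, R. Servedio, A. Wan and H. Wee (2009). Optimal Cryptographic Hardness of Learning Monotone Functions. *Theory of Computing 5*, 257–282.

[11] M. Saks and C. Seshadhri (2010). Local Monotonicity Reconstruction. *SIAM Journal on Computing 39*.

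[12] P. Awasthi, M. Jha, M. Molinaro and S. Raskhodnikova (2015). Limitations of Local Filters of Lipschitz and Monotone Functions. *ACM Transactions on Computation Theory 7*.

[13] J. Lange, R. Rubinfeld and A. Vasilyan (2022). Properly Learning Monotone Functions via Local Correction. *FOCS*.

[14] A. Blum, A. Kalai and H. Wasserman (2003). Noise-Tolerant Learning, the Parity Problem, and the Statistical Query Model. *Journal of the ACM 50*.

[15] M. Christ and S. Gunn (2024). Pseudorandom Error-Correcting Codes. *CRYPTO*.

[16] S. Berkowitz (1982). On Some Relationships Between Monotone and Non-Monotone Circuit Complexity. Technical report, University of Toronto.

[17] R. O'Donnell (2004). Hardness Amplification Within NP. *Journal of Computer and System Sciences 69*.

[18] I. Diakonikolas, D. Kane and A. Stewart (2017). Statistical Query Lower Bounds for Robust Estimation of High-Dimensional Gaussians and Gaussian Mixtures. *FOCS*.

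[19] T. E. Harris (1960). A Lower Bound for the Critical Probability in a Certain Percolation Process. *Proceedings of the Cambridge Philosophical Society 56*.

[20] M. Talagrand (1996). How Much Are Increasing Sets Positively Correlated? *Combinatorica 16*.

[21] S. Halevy and E. Kushilevitz (2005). A Lower Bound for Distribution-Free Monotonicity Testing. *APPROX-RANDOM*.
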